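# Randomized Facility Assignment with Fair Cost Sharing: A Group Strategyproof $O(n)$-Approximation on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ agents with private positions on the real line, each of whom must be assigned to one of $m$ given facilities. An agent pays her distance to her facility plus an equal share of its building cost. Ma, Xiao, Bai and Cheng proved that no deterministic, anonymous and strategyproof mechanism has a bounded approximation ratio for the social cost, already for $m=n=2$.

We show that randomization removes this impossibility. For all $n$ and $m$, we give an anonymous, polynomial-time randomized mechanism on the line with approximation ratio $O(n)$, independent of the number, positions and costs of the facilities. It is group strategyproof in expectation: no coalition can strictly lower the expected cost of all its members. It uses no payments other than the equal shares.

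We also prove two impossibility results, for every $n\ge2$ and without assuming anonymity. For every $m\ge 2$, no distribution over deterministic strategyproof mechanisms has a bounded ratio. If connection costs need not be metric, no mechanism that is strategyproof in expectation has a bounded ratio, even for two facilities. Whether the ratio on the line must grow with $n$ remains open.

## 1 Introduction

This paper studies mechanism design for the one-dimensional Facility Assignment Game with Fair Cost Sharing (FAG-FCS) of Ma, Xiao, Bai and Cheng [13]. There are $m$ facilities on the line, with known positions and building costs. Each of $n$ agents reports her position and is assigned to a facility. She pays her distance to it, and its users split its building cost equally. The designer wants truthful reports and a small social cost.

The model describes services that are financed by their users, such as depots along a road or shared caches in a network. Unlike in classical facility location, an agent cares about where the others go. Two agents who are nearly indifferent between two facilities each want to follow the other. Each may therefore exaggerate her preference so that the other does the following.

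Ma et al. showed that this can defeat approximation altogether. For two agents and two facilities, every deterministic, anonymous and strategyproof mechanism has an unbounded ratio. They read this as an inherent conflict between strategyproofness and social cost in congestion games. Their mechanisms for general $n$ and $m$ open a single facility, however far apart the agents are.

This raises a basic question. Is there any strategyproof way of assigning agents under equal sharing whose loss is bounded independently of the facilities? We show that there is, once the mechanism may randomize.

### 1.1 Contributions

Our main result (Theorem 1) is a randomized mechanism on the line for arbitrary $n$, $m$, facility positions and positive building costs. It is anonymous and group strategyproof in expectation, and it runs in polynomial time. Each agent's expected cost is at most a constant times the optimal social cost, so the ratio is $O(n)$. In particular, the ratio is an absolute constant in the setting $m=n=2$ of the impossibility theorem. To our knowledge, this is the first strategyproof mechanism for the model whose ratio is bounded by any function of $n$ and $m$.

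The mechanism first discards facilities until the remaining ones are far apart compared with their costs. If two remain, every agent goes to her favorite, unless somebody prefers a random dictatorship that keeps all agents together. If three or more remain, groups of agents are sent to other facilities with small probabilities. We calibrate these detours so that, at each boundary between two choices, an agent's expected cost does not depend on how many others share her choice. Detours alter the shares of other groups, so they must all be calibrated together. A last rule handles an outermost facility that is far from all the others.

We then show that two features of this result are necessary, for every $n\ge2$. Theorem 2 rules out a bounded ratio for universally strategyproof mechanisms with any $m\ge2$. This extends the lower bound of [13] to all numbers of agents and to mixtures, and it removes anonymity. Theorem 3 rules out a bounded ratio for all mechanisms that are strategyproof in expectation when connection costs are not metric.

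We do not prove that linear dependence on $n$ is necessary, and we have not optimized constants.

### 1.2 Related Work

*Facilities with Shared Costs.* The closest work is [13]. Hansen and Telelis [7] study equilibria of the metric game in which agents choose their own facilities. Preferences over the number of fellow users of a public good are studied by Jackson and Nicolò [9] and Massó and Nicolò [15]. Dutta, Kar and Weymark [3] study strategyproof club formation under congestion. Moulin and Shenker [16] obtain group strategyproofness when shares fall as participation grows. There, an agent who leaves has a fixed outside option. Here she joins another facility, whose share also depends on who leaves with her.

*Approximation without Payments.* Procaccia and Tennenholtz [17] initiated the study of approximation ratios for strategyproof facility location without money. In their model, the randomized mechanism of Lu et al. [12] has a constant ratio for two facilities. For three or more, Fotakis and Tzamos rule out a bounded ratio for deterministic anonymous mechanisms [4] and give a randomized group strategyproof mechanism with ratio $n$ [5]. See [1,10] for recent randomized mechanisms with more than two facilities, and [14] for facilities with fixed entrance fees. In none of these models does an agent's cost depend on the number of users of her facility.

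*Borrowed Ideas.* Degrading an outcome as a substitute for payment is known as money burning; see Hartline and Roughgarden [8] and Cole, Gkatzelis and Goel [2]. Our detours are an instance of it. The new difficulties are that the cost of a detour depends on the agent's private position, and that it changes what other agents pay. Lotteries that equalize expected costs appear in [5], and random dictatorship is classical [6]. Lemma 4 compares the worst truthful option with the best untruthful one, in the spirit of obvious strategyproofness [11].

## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$. An *environment* consists of facility positions $\ell_1,\dots,\ell_m\in\mathbb R$ and building costs $b_1,\dots,b_m>0$. It is public, and we omit it from the notation. A *profile* $\mathbf x\in\mathbb R^n$ lists the positions of the agents. For an *assignment* $\mathbf s\in[m]^n$, let $n_j(\mathbf s)$ be the number of users of facility $j$. If agent $i$ is located at $y$, her cost is
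$$c_i(y,\mathbf s)=|y-\ell_{s_i}|+\frac{b_{s_i}}{n_{s_i}(\mathbf s)}.$$
The *social cost* is $\sum_i c_i(x_i,\mathbf s)$, and $OPT(\mathbf x)$ is its minimum over all assignments.

A *randomized mechanism* $f$ maps each environment and reported profile to a lottery over assignments. Costs of lotteries are expected costs. The *cost function* of agent $i$ under a lottery is her expected cost as a function of her true position $y$. For given $n$ and $m$, the *approximation ratio* of $f$ is the supremum, over environments and profiles, of the expected social cost divided by $OPT(\mathbf x)$.

**Definition 1 (group strategyproofness).** A mechanism $f$ is *group strategyproof in expectation* if the following holds. For every nonempty $S\subseteq[n]$ and all profiles $\mathbf x,\mathbf x'$ that agree outside $S$, some $i\in S$ has
$$c_i(x_i,f(\mathbf x'))\ge c_i(x_i,f(\mathbf x)).$$
It is *strategyproof in expectation* if this holds whenever $|S|=1$.

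A mechanism is *universally strategyproof* if it is a distribution, independent of the reports, over deterministic strategyproof mechanisms. It is *anonymous* if permuting the reports permutes the agents in the output lottery in the same way.

We write
$$w_j(y)=|y-\ell_j|+\frac{b_j}{n}$$
for the cost at $y$ when all agents use facility $j$. No user of $j$ located at $y$ pays less. For $F\subseteq[m]$, the *stand-alone cost* at $y$ is
$$\sigma_F(y)=\min_{j\in F}\bigl(|y-\ell_j|+b_j\bigr).$$
An optimal assignment pays for agent $i$'s connection and for the whole of her facility. Hence
$$\sigma_{[m]}(x_i)\le OPT(\mathbf x)\qquad\text{for every } i. \tag{1}$$

Statements marked ♣ are proved in the appendix.

## 3 Design of a Group Strategyproof Mechanism

This section proves the following theorem.

**Theorem 1.** *For all $n$ and $m$, there is a randomized mechanism for FAG-FCS on the line that is anonymous and group strategyproof in expectation, and under which every agent's expected cost is $O(OPT(\mathbf x))$, with an absolute constant. Its approximation ratio is therefore $O(n)$. For rational input, a description of its lottery is computable in polynomial time.*

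### 3.1 Separated Facilities

Fix $K=210$. A set $F$ of facilities is *separated* if
$$|\ell_j-\ell_k|\ge K\max\{b_j,b_k\}\qquad\text{for all distinct } j,k\in F.$$

**Lemma 1 (♣).** *From the environment alone, one can compute in polynomial time a nonempty separated set $F$ such that $\sigma_F(y)\le(K+1)\,\sigma_{[m]}(y)$ for all $y$.*

The mechanism uses only the facilities in $F$. Relabel them as $1,\dots,r$ from left to right, write $\sigma=\sigma_F$, and put $\Lambda=\max_i\sigma(x_i)$. By (1) and Lemma 1,
$$\Lambda\le(K+1)\,OPT(\mathbf x). \tag{2}$$
It thus suffices to bound each agent's cost by $O(\Lambda)$. If $r=1$, we assign everyone to the only facility, and each agent pays at most $\Lambda$.

### 3.2 A Mechanism for Two Facilities

Let $r=2$. The *favorite* of a position $y$ is facility 1 if $w_1(y)\le w_2(y)$, and facility 2 otherwise. Let $\nu_j$ be the number of reports with favorite $j$. We use two outcomes:

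- The *split* assigns each agent to her favorite.
- The *pool* assigns all agents to a common facility, which is $j$ with probability $\nu_j/n$.

For an agent at $y$ with favorite $j$, the cost of the split minus the cost of the pool equals
$$\Bigl(1-\frac{\nu_j}{n}\Bigr)\Bigl(\frac{b_j}{\nu_j}-|w_1(y)-w_2(y)|\Bigr). \tag{3}$$

**Definition 2 (veto mechanism).** An agent who reports $y$ with favorite $j$ *objects* if $|w_1(y)-w_2(y)|<b_j/\nu_j$. The mechanism outputs the pool if somebody objects, and the split otherwise.

The pool can be expensive. However, an objecting agent is almost equally far from the two facilities. By the triangle inequality she is far from both, so the optimum is expensive too.

**Lemma 2 (♣).** *For two separated facilities, the veto mechanism is group strategyproof in expectation, and every agent's expected cost is at most $5\Lambda$.*

The proofs of Lemmas 1 and 2 use only the triangle inequality. So for $m=2$, the incentive and approximation guarantees hold in every metric space.

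### 3.3 A Mechanism for Three or More Facilities

Let $r\ge3$. Write $G_j=\ell_{j+1}-\ell_j$ and $D=\ell_r-\ell_1$. After reflecting the line if necessary, assume $G_{r-1}\le G_1$. Then $G_{r-1}\le D/2$. We call the environment *balanced* if $G_1\le D/2$, and *lopsided* otherwise.

If facility $j$ charged each user the fixed price $2b_j$, an agent at $y$ would pay
$$h_j(y)=|y-\ell_j|+2b_j,$$
and letting everyone choose would be strategyproof. Actual shares are lower and depend on the other agents. We make up the difference with random detours. It turns out to be enough to reproduce $h_j$ at the boundaries between choices, provided that the detours are small in the following sense.

**Definition 3 (concentrated cost function).** A function $c$ is *concentrated at $j$* if $c(y)=\mathbb E|y-\ell_J|+\pi$ for a random facility $J\in[r]$ and a constant $\pi$ satisfying
$$\mathbb E|\ell_J-\ell_j|\le18b_j\qquad\text{and}\qquad 0\le\pi\le\mathbb E[b_J].$$

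For such a function, separation gives $\Pr[J\ne j]\le 18/K<1/2$ and $\mathbb E[b_J]\le b_j+18b_j/K\le2b_j$. Two properties follow:

**(C1)** $\;|y-\ell_j|-18b_j\le c(y)\le|y-\ell_j|+20b_j$ for all $y$.

**(C2)** $\;c$ is strictly decreasing on $(-\infty,\ell_j]$ and strictly increasing on $[\ell_j,\infty)$.

*Thresholds.* For $2\le j<r$, let
$$\theta_j=\frac{\ell_j+\ell_{j+1}}2+b_{j+1}-b_j,$$
so that $h_j(\theta_j)=h_{j+1}(\theta_j)$. In the balanced case, define $\theta_1$ by the same formula and put $\varphi=\theta_1$.

In the lopsided case, an agent in the middle of the first gap may be almost equally far from all facilities. A detour then costs her too little to serve as a payment. We therefore move the boundary of the first choice to $\varphi=\ell_1+G_1/4$, and set
$$\varepsilon=\frac{h_1(\varphi)-w_1(\varphi)}{w_r(\varphi)-w_1(\varphi)}.$$
The numerator lies in $[b_1,2b_1]$. The denominator is at least $D-G_1/2-D/K\ge D/3$. Thus $0<\varepsilon\le6b_1/D<1$.

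The *left pool* assigns all agents to facility $r$ with probability $\varepsilon$, and all agents to facility 1 otherwise. Its cost function
$$z=(1-\varepsilon)w_1+\varepsilon w_r$$
is concentrated at 1 and satisfies $z(\varphi)=h_1(\varphi)$.

On $[\ell_1,\ell_2]$, the function $z-h_2$ is strictly increasing by (C2). By (C1), it differs from $(y-\ell_1)-(\ell_2-y)$ by at most $20G_1/K$. It therefore has a unique zero in this interval, which we take as $\theta_1$.

In both cases, all thresholds satisfy
$$\bigl|(\theta_j-\ell_j)-(\ell_{j+1}-\theta_j)\bigr|\le\frac{20G_j}{K}. \tag{4}$$
In particular, $\theta_j$ lies in the middle third of its gap, and $\varphi\le\theta_1$.

We partition the line into the *cells*
$$I_1=(-\infty,\varphi],\qquad Z=(\varphi,\theta_1],\qquad I_j=(\theta_{j-1},\theta_j]\ \ (1<j<r),\qquad I_r=(\theta_{r-1},\infty).$$
The cell $Z$ is empty in the balanced case. The partition does not depend on the reports. *Group $j$* consists of the agents who report a position in $I_j$, and $\nu_j$ now denotes its size.

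The next lemma is the core of the construction. Whatever the group sizes are, all boundary costs can be matched exactly and simultaneously.

**Lemma 3 (♣).** *For all group sizes $\nu_1,\dots,\nu_r$ with sum $n$, one can compute in polynomial time a lottery that depends only on these sizes and has the following properties.*

1. *Each group stays together, and group 1 uses only facilities $1$ and $r$.*
2. *The cost function of each nonempty group $j$ is concentrated at $j$.*
3. *This cost function equals $h_j$ at every finite endpoint of $I_j$.*

**Definition 4 (detour mechanism).** If some report lies in $Z$, output the left pool. Otherwise output the lottery of Lemma 3.

An *option* of the cell $I_j$ is any cost function that Lemma 3 produces for group $j$, over all group sizes with $\nu_j\ge1$. In the lopsided case, the only option of $Z$ is $z$. Although options are calibrated only at the boundaries, they compare correctly everywhere, even when they come from different profiles.

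**Lemma 4 (♣).** *Let $c$ be an option of the cell containing $y$, and let $c'$ be an option of any other cell. Then $c(y)\le c'(y)$.*

**Lemma 5.** *The detour mechanism is group strategyproof in expectation.*

*Proof.* Suppose that a coalition changes $\mathbf x$ to $\mathbf x'$. If both profiles have a report in $Z$, or if no report changes cell, then the lottery is unchanged. Otherwise choose an agent $i$ as follows:

- If only $\mathbf x$ has a report in $Z$, choose $i$ with $x_i\in Z$.
- If only $\mathbf x'$ has a report in $Z$, choose $i$ with $x_i'\in Z$.
- If neither has, choose any $i$ whose report changes cell.

In each case $i$ changes cell, so she belongs to the coalition. Her cost function under $f(\mathbf x)$ is an option of the cell of $x_i$. Under $f(\mathbf x')$, it is an option of the cell of $x_i'$. By Lemma 4, she does not gain. □

**Lemma 6 (♣).** *Under the detour mechanism, every agent's expected cost is at most $20\Lambda$.*

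*Proof of Theorem 1.* Compute $F$ by Lemma 1. Use the constant assignment if $r=1$, the veto mechanism if $r=2$, and the detour mechanism if $r\ge3$. This choice does not depend on the reports. All three mechanisms are anonymous and computable in polynomial time. Group strategyproofness is trivial for $r=1$, and follows from Lemmas 2 and 5 otherwise. By Lemmas 2 and 6 and inequality (2), each agent's expected cost is at most $20(K+1)\,OPT(\mathbf x)$. □

## 4 Limits of Strategyproof Mechanisms

Theorem 1 uses incentives in expectation, and it uses the triangle inequality. This section shows that neither can be dropped.

**Theorem 2 (♣).** *For every $n\ge2$ and $m\ge2$, no universally strategyproof mechanism on the line has a bounded approximation ratio, even if all building costs equal 1. In particular, this holds for deterministic strategyproof mechanisms, whether anonymous or not.*

In the *non-metric* version of the problem, each agent privately knows and reports an arbitrary nonnegative connection cost for each facility.

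**Theorem 3 (♣).** *For every $n\ge2$, no mechanism for the non-metric version that is strategyproof in expectation has a bounded approximation ratio, even for two facilities with building cost 1.*

Both proofs use the conflict described in the introduction. Consider two facilities with building cost 1. An agent's *type* $t$ is her connection cost to facility 1 minus her connection cost to facility 2. Up to an additive constant, she pays $t+1/k$ as one of $k$ users of facility 1, and $1/k$ as one of $k$ users of facility 2.

Fix two types with
$$\frac12-\frac1{n-1}\;<\;t^-\;<\;\frac12-\frac1n\;<\;t^+\;<\;1-\frac1n .$$
They have the following strict preferences:

**(P1)** Both prefer facility 1 with $n$ users to facility 2 alone.

**(P2)** Both prefer facility 2 with two users to facility 1 with $n-1$ users.

**(P3)** Type $t^-$ prefers facility 1 with $n$ users to facility 2 with two users. Type $t^+$ prefers the reverse.

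Thus, when everybody else uses facility 1, two agents of these types each want to follow the other, but they disagree about where to meet.

## 5 Conclusions

On the line, equal cost sharing is compatible with strategyproofness and an approximation ratio that depends only on the number of agents. A randomized mechanism achieves ratio $O(n)$ in every environment and is group strategyproof in expectation. No bounded ratio is possible under universal strategyproofness or with non-metric connection costs.

The main open question is whether a constant ratio is achievable for all $n$. Our mechanism does not achieve one. Take two distant unit-cost facilities, place one agent at the midpoint, and divide the others evenly between the facilities. The midpoint agent objects, and the pool costs $\Omega(n)$ times the optimum.

It is also open whether Theorem 1 extends to general metric spaces with three or more facilities. Finally, the detour mechanism is not unanimous, since it makes detours even when all agents agree. We do not know whether unanimity is compatible with a bounded ratio for every $m$.

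## A Appendix

### A.1 Proof of Lemma 1

Scan the facilities in order of nondecreasing building cost. Keep facility $k$ if its distance from every facility already kept is at least $Kb_k$. The resulting set $F$ is nonempty and separated.

If $k$ is discarded, some $j\in F$ has $b_j\le b_k$ and $|\ell_j-\ell_k|<Kb_k$. Then, for every $y$,
$$|y-\ell_j|+b_j\le|y-\ell_k|+(K+1)b_k,$$
which gives the claim. □

### A.2 Proof of Lemma 2

*Incentives.* By (3), an objecting agent weakly prefers the pool, and every other agent weakly prefers the split. Consequently, under truthful reports nobody pays more than in the pool. Suppose that a coalition changes $\mathbf x$ to $\mathbf x'$.

**Case 1: no reported favorite changes.** The split and the pool are then the same for both profiles. If the output is unchanged, or changes from the split to the pool, nobody gains. If it changes from the pool to the split, then an agent who truly objects has changed her report. She belongs to the coalition and does not gain.

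**Case 2: some reported favorite changes.** Let $\nu_1',\nu_2'$ be the new counts. Choose a facility $k$ with $\nu_k'\ge\nu_k$, and let $j$ be the other one. Some agent $i$ with true favorite $j$ now reports favorite $k$, so she belongs to the coalition.

Under $f(\mathbf x')$, she is assigned to $k$ with probability $q\in\{1,\nu_k'/n\}$, and so $q\ge\nu_k/n$. Since $w_k(x_i)\ge w_j(x_i)$, her cost is at least
$$(1-q)\,w_j(x_i)+q\,w_k(x_i)\ \ge\ \frac{\nu_j}{n}w_j(x_i)+\frac{\nu_k}{n}w_k(x_i).$$
The right side is her cost in the truthful pool, which is at least her truthful cost.

*Costs.* Let $\Delta=|\ell_1-\ell_2|$, so that $b_1,b_2\le\Delta/K$.

Suppose that the output is the split. An agent at $y$ with favorite $j$ pays at most $|y-\ell_j|+b_j$. If $j$ attains $\sigma(y)$, this is at most $\Lambda$. Otherwise the other facility $k$ attains $\sigma(y)$, and
$$|y-\ell_j|\le w_j(y)\le w_k(y)\le\sigma(y).$$
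Hence $\Delta\le2\sigma(y)$ and $b_j\le\sigma(y)$, so she pays at most $2\Lambda$.

Now suppose that some agent objects. Her distances to the two facilities differ by at most $2\Delta/K$ and sum to at least $\Delta$. Both are therefore at least $\Delta/3$, which gives $\Delta\le3\Lambda$. At either facility, every agent pays at most $\Lambda+\Delta+\Delta/K\le5\Lambda$. □

### A.3 Proof of Lemma 3

Start from the assignment that places group $j$ at facility $j$. A *move* $\mu=(j\to k)$ sends the whole of group $j$ to facility $k$. Its *length* is $L_\mu=|\ell_j-\ell_k|$.

Each nonempty group has the moves listed below. Each move is paired with a finite endpoint of the group's cell, called its *checkpoint*.

| Group | Move | Checkpoint |
|---|---|---|
| $1$ | $1\to r$ | $\varphi$ |
| $1<j<r$ | $j\to j-1$ | $\theta_j$ |
| $1<j<r$ | $j\to j+1$ | $\theta_{j-1}$ |
| $r$ | $r\to1$ | $\theta_{r-1}$ |

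We seek move probabilities in the box
$$B=\bigl\{\mathbf p:\ 0\le p_\mu\le 9b_j/L_\mu\ \text{ for every move }\mu=(j\to k)\bigr\}.$$
By separation, $p_\mu\le9/K$ throughout $B$.

*The lottery.* Give each group $j$ with $1<j<r$ the color $j\bmod3$. Give group 1 the color 3 and group $r$ the color 4. Draw one of the five colors uniformly at random. Each nonempty group of that color independently executes at most one of its moves, choosing $\mu$ with probability $5p_\mu$. This is possible because $5\cdot2\cdot9/K<1$. All other groups stay in place.

Move $\mu$ is executed with overall probability $p_\mu$. So, for $\mathbf p\in B$, the expected displacement of group $j$ is at most $18b_j$. A share never exceeds the building cost of its facility. Properties 1 and 2 therefore hold for every $\mathbf p\in B$.

*Linearity.* For a nonempty group $j$, let $\delta^j_\mu(y)$ be the change in its cost at $y$ when only $\mu$ is executed:
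$$\delta^j_\mu(y)=\begin{cases}|y-\ell_k|-|y-\ell_j|+\dfrac{b_k}{\nu_j+\nu_k}-\dfrac{b_j}{\nu_j},&\mu=(j\to k),\\[2mm]\dfrac{b_j}{\nu_j+\nu_k}-\dfrac{b_j}{\nu_j},&\mu=(k\to j),\\[2mm]0,&\text{otherwise.}\end{cases}$$
The coloring ensures that simultaneous moves involve disjoint pairs of facilities. Their effects therefore add, and the cost function of group $j$ is exactly
$$|y-\ell_j|+\frac{b_j}{\nu_j}+\sum_\lambda p_\lambda\,\delta^j_\lambda(y),$$
where $\lambda$ ranges over all moves.

Property 3 is thus a linear system with one equation per move. For a move $\mu$ of group $j$ with checkpoint $t$, the equation is
$$\sum_\lambda p_\lambda\,\delta^j_\lambda(t)=2b_j-\frac{b_j}{\nu_j}. \tag{5}$$
Its right side lies in $[b_j,2b_j]$.

*The diagonal coefficient.* We claim that
$$\delta^j_\mu(t)\ge L_\mu/3. \tag{6}$$
The change in the share has absolute value at most $L_\mu/K$. For the change in distance there are three cases:

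- If $1<j<r$, then $\ell_j$ lies between $t$ and the destination. The distance grows by exactly $L_\mu$.
- If $j=r$, then $L_\mu=D$ and the distance grows by $D-2(\ell_r-\theta_{r-1})$. By (4) and $G_{r-1}\le D/2$, this is at least $D/2-10D/K$.
- If $j=1$, then $L_\mu=D$ and the distance grows by $D-2(\varphi-\ell_1)$. In the balanced case, this is at least $D/2-10D/K$, by (4) and $G_1\le D/2$. In the lopsided case, it equals $D-G_1/2\ge D/2$.

Since $1/2-11/K\ge1/3$, inequality (6) follows.

*The other terms.* Let $\mathbf p\in B$. If group $j$ has a second move $\lambda$, then $t$ is the threshold in the gap that $\lambda$ crosses. By (4) and separation, $|\delta^j_\lambda(t)|\le21L_\lambda/K$. Hence $p_\lambda|\delta^j_\lambda(t)|\le189b_j/K$.

At most two moves end at facility $j$. Each has probability at most $9/K$ and changes the share of group $j$ by at most $b_j$. Altogether,
$$\Bigl|\sum_{\lambda\ne\mu}p_\lambda\,\delta^j_\lambda(t)\Bigr|\le\frac{(189+18)\,b_j}{K}\le b_j. \tag{7}$$

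*Solving the system.* Define an affine map $\Psi$ on $B$ by solving (5) for $p_\mu$:
$$\Psi(\mathbf p)_\mu=\frac{2b_j-b_j/\nu_j-\sum_{\lambda\ne\mu}p_\lambda\,\delta^j_\lambda(t)}{\delta^j_\mu(t)}.$$
By (7), the numerator lies in $[0,3b_j]$. By (6), it follows that $0\le\Psi(\mathbf p)_\mu\le9b_j/L_\mu$. So $\Psi$ maps $B$ into itself. By Brouwer's theorem it has a fixed point, which is a solution of (5) in $B$.

These solutions form the feasible region of a linear program with at most $2r$ variables. We take the lexicographically smallest one. It depends only on the environment and the group sizes, and it is computable in polynomial time. □

### A.4 Proof of Lemma 4

**Step 1: comparisons across the thresholds.** Let $\hat I_1=(-\infty,\theta_1]$, and let $\hat I_j=I_j$ for $j\ge2$. Let $O_j$ be the set of options of $I_j$, except that $O_1=\{z\}$ in the lopsided case.

Every function in $O_j$ is concentrated at $j$. By Lemma 3 and the choice of thresholds, all functions in $O_j\cup O_{j+1}$ take the same value at $\theta_j$, namely
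$$V_j=h_{j+1}(\theta_j).$$
For $j\ge2$, we also have $V_j=h_j(\theta_j)$.

Let $y\in\hat I_j$, $c\in O_j$ and $c'\in O_k$ with $k\ne j$. We show that $c(y)\le c'(y)$. Suppose first that $k>j$.

If $y\le\ell_j$, then (C1) and separation give
$$c'(y)-c(y)\ge(\ell_k-\ell_j)-18b_k-20b_j\ge0.$$

If $\ell_j<y\le\theta_j$, then (C2) gives $c(y)\le V_j$ and $c'(y)\ge c'(\theta_j)$. For $k=j+1$, we have $c'(\theta_j)=V_j$. For $k>j+1$, (C1) and separation give
$$c'(\theta_j)\ge(\ell_{j+1}-\theta_j)+(\ell_k-\ell_{j+1})-18b_k\ge(\ell_{j+1}-\theta_j)+2b_{j+1}=V_j.$$

The case $k<j$ is the mirror image, with $\theta_{j-1}$ in place of $\theta_j$. Its last subcase, $k<j-1$, uses $V_{j-1}=h_{j-1}(\theta_{j-1})$. This identity holds there because $j-1\ge2$.

This proves the lemma in the balanced case.

**Step 2: the boundary $\varphi$ in the lopsided case.** Let $c$ be an option of $I_1$, and let $\alpha$ be the probability that it uses facility $r$. Every share at a facility $j$ is at least $b_j/n$, so
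$$c=(1-\alpha)w_1+\alpha w_r+\gamma$$
for a constant $\gamma\ge0$. Hence
$$c-z=(\varepsilon-\alpha)(w_1-w_r)+\gamma.$$
This difference vanishes at $\varphi$, since $c(\varphi)=h_1(\varphi)=z(\varphi)$. As $w_1(\varphi)<w_r(\varphi)$ and $\gamma\ge0$, we obtain $\alpha\le\varepsilon$.

The function $w_1-w_r$ is nondecreasing on the line, and therefore so is $c-z$. Thus $c\le z$ on $I_1$, and $c\ge z$ everywhere else.

We combine this with Step 1:

- For $y\in I_1$, every option of $I_1$ costs at most $z(y)$, which is at most the cost of any option of $I_k$ with $k\ge2$.
- For $y\in Z$, the value $z(y)$ is at most the cost of any option of $I_1$, and of any option of $I_k$ with $k\ge2$.
- For $y\in I_j$ with $j\ge2$, Step 1 covers all cells except $I_1$. It also shows that every option of $I_j$ costs at most $z(y)$, which is at most the cost of any option of $I_1$. □

### A.5 Proof of Lemma 6

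Suppose that some agent lies in $Z$. Her distance from every facility in $F$ is at least $G_1/4>D/8$, so $D\le8\Lambda$. At any facility in $F$, every agent then pays at most $\Lambda+D+D/K\le10\Lambda$.

Otherwise, by (C1), an agent at $y\in I_j$ pays at most $|y-\ell_j|+20b_j$. Let $k$ attain $\sigma(y)$. If $k=j$, this is at most $20\sigma(y)$.

If $k\ne j$, then $|y-\ell_k|\ge|\ell_j-\ell_k|/3$, because the thresholds lie in the middle thirds of their gaps. Therefore
$$|y-\ell_j|+20b_j\le|y-\ell_k|+\Bigl(1+\frac{20}K\Bigr)|\ell_j-\ell_k|\le5\,|y-\ell_k|\le5\sigma(y).\qquad\square$$

### A.6 Proof of Theorem 2

Let $\Delta\ge2$. Set all building costs to 1, and let $\ell_1=0$, $\ell_2=\Delta$, and $\ell_j=(j+1)\Delta$ for $j\ge3$. Agents $3,\dots,n$ are at 0. Agents 1 and 2 lie in $[0,\Delta]$, where position $y$ has type $2y-\Delta$. Both $t^-$ and $t^+$ occur in this interval. For an agent in it, every facility $j\ge3$ is strictly worse than facilities 1 and 2, whatever the shares.

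The four *test profiles* place each of agents 1 and 2 at $0$ or $\Delta$. A deterministic mechanism *passes* a test if it assigns every agent to the facility at her own position. We claim that no deterministic strategyproof mechanism passes all four.

Suppose that one does. Fix the reports of all agents but one. All reports that lead this agent to a given facility must give it the same number of users. Otherwise, the position that receives the larger share would misreport. By strategyproofness, she receives a best pair, consisting of a facility and its number of users, among the pairs she can reach.

Let agent 1 have type $t\in\{t^-,t^+\}$.

- If agent 2 reports 0, the tests show that agent 1 can reach facility 1 with $n$ users and facility 2 alone. By (P1), all agents are assigned to facility 1.
- If agent 2 reports $\Delta$, the tests show that agent 1 can reach facility 1 with $n-1$ users and facility 2 with two users. By (P2), she is assigned to facility 2, which has exactly two users.

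Now consider agent 2 against this report of agent 1. The first profile shows that she can reach facility 1 with $n$ users. In the second profile, facility 1 has fewer than $n$ users, so she is not assigned to it. Nor is she assigned to a facility $j\ge3$, since she would then report 0. Hence she is at facility 2, with two users.

Thus, against either $t^-$ or $t^+$, agent 2 can reach both facility 1 with $n$ users and facility 2 with two users. The same argument applies with agents 1 and 2 exchanged. At types $(t^-,t^+)$, property (P3) now forces agent 1 to use facility 1 together with all other agents, and forces agent 2 to use facility 2. This contradiction proves the claim.

A universally strategyproof mechanism therefore fails some fixed test with probability at least $1/4$. A failure costs at least $\Delta$, whereas the optimum of every test profile is at most 2. The ratio is at least $\Delta/8$, and $\Delta$ is arbitrary. □

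### A.7 Proof of Theorem 3

Represent type $t$ by the connection costs $(\max\{t,0\},\max\{-t,0\})$. Every profile of such types has optimum at most 2.

Suppose that a mechanism is strategyproof in expectation and has ratio $\rho<\infty$. An agent of type $-N$ or $N$ is then assigned to the facility with connection cost $N$ with probability at most $2\rho/N$.

Give agents $3,\dots,n$ the type $-N$, and let agents 1 and 2 have types in $\{-N,t^-,t^+,N\}$. This yields sixteen lotteries over a finite set of assignments. By compactness, all sixteen converge along some sequence $N\to\infty$. Denote the extreme types in the limit by $-\infty$ and $+\infty$.

In every limit lottery, agents of type $-\infty$ surely use facility 1, and agents of type $+\infty$ surely use facility 2. The incentive constraints of the types $t^\pm$ also hold in the limit, because their costs do not depend on $N$.

Let agent 1 have type $t\in\{t^-,t^+\}$.

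- If agent 2 has type $-\infty$, agent 1 either joins everyone at facility 1 or is alone at facility 2. She can secure the first outcome by reporting $-\infty$. By (P1), it occurs surely.
- If agent 2 has type $+\infty$, agent 1 either joins her at facility 2 or is one of $n-1$ users of facility 1. She can secure the first outcome by reporting $+\infty$. By (P2), it occurs surely.

So, against either finite type, agent 2 can secure facility 1 with $n$ users by reporting $-\infty$. She can secure facility 2 with two users by reporting $+\infty$. The same holds for agent 1.

Finally, consider the types $(t^-,t^+)$. Agents $3,\dots,n$ use facility 1, so facility 2 has at most two users. By (P3), the unique best such assignment for agent 1 places everyone at facility 1. Since she can secure it, it occurs surely. But then, again by (P3), agent 2 strictly gains by reporting $+\infty$. This is a contradiction. □
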